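\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Vio}{Vio}
\DeclareMathOperator{\Err}{Err}

\title{Linear Order Preservation Singles Out One Regular Weighting Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csat\'o and R\'onyai asked which weighting methods preserve preferences given by a directed acyclic graph. We settle this question for \emph{regular} methods: those defined on all connected incomplete pairwise comparison matrices that satisfy unit invariance, replication invariance, reinforcement and continuity. The Logarithmic Least Squares Method and Harker's eigenvector method are regular. Exactly one regular method preserves linear order at every preference intensity, namely, lexicographic minimization of the largest logarithmic errors. Under a stronger form of reinforcement, we also find the exact worst-case violation of any regular method at each intensity. Finally, the Eigenvector Method with optimal completion is treated separately. After a suitable acyclic extension of any acyclic graph, the relative weights of the original alternatives approximate any prescribed continuous curve over a compact range of intensities.

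\medskip\noindent
\textbf{JEL classification number}: C44, D71

\noindent
\textbf{AMS classification number}: 90B50, 91B08
\end{abstract}

\section{Introduction}

In the Analytic Hierarchy Process \cite{Saaty}, priorities are derived from estimates $a_{ij}$ of the ratios $w_i/w_j$ of unknown weights. Often only some of these estimates are available.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: A matrix $\A=[a_{ij}]$, indexed by a finite set $V$ of alternatives, where $a_{ii}=1$ and, for $i\ne j$, either $a_{ji}=1/a_{ij}>0$ or both entries are missing.
\end{definition}

Complete matrices are included. We always assume that $|V|\ge2$ and that the graph of known comparisons is connected. A \emph{weighting method} assigns to every such matrix, of any size, a positive weight vector $\mathbf w$, determined up to a scalar factor.

\begin{notation}
A known entry is written as a \emph{comparison} $(i,j,\alpha)$ of \emph{value} $\alpha=\log a_{ij}$, and it is identified with $(j,i,-\alpha)$. The output of a method $F$ is $F(\A)=\y=[\log w_i]$, understood up to an additive constant. The \emph{error} of $(i,j,\alpha)$ is $r_{ij}=\alpha-y_i+y_j$. The largest absolute error under $F(\A)$ is denoted by $\varepsilon_F(\A)$, and the minimum of the largest absolute error over all $\y$ by $\varepsilon^*(\A)$.
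\end{notation}

\begin{definition}
\emph{$\varphi$-method}: For an even, strictly convex function $\varphi:\R\to\R$, the $\varphi$-method minimizes the sum of $\varphi(r_{ij})$ over the compared pairs. The \emph{Logarithmic Least Squares Method} ($LLSM$) is the case $\varphi(r)=r^2$.
\end{definition}

Saaty's eigenvector has two standard extensions to incomplete matrices.

\begin{definition}
\emph{Harker's method} \cite{Harker}: The weight vector is the Perron vector of the matrix obtained by replacing the missing entries with $0$ and adding their number in row $i$ to $a_{ii}$.
\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$): The weight vector is the Perron vector of the reciprocal completion with the smallest Perron eigenvalue. This completion exists and is unique for a connected graph \cite[Theorem~2]{BFR}.
\end{definition}

The next method is known, too. It is an instance of Rice's strict Chebyshev approximation \cite{Rice} and of the max-balancing of Schneider and Schneider \cite{SS}. Minimax approximation of pairwise comparison matrices is studied in \cite{EvdD}.

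\begin{definition}
\emph{Lexicographic Minimax Method} ($LMM$): $LMM$ minimizes the largest absolute error, subject to this the second largest, and so on.
\end{definition}

Csat\'o and R\'onyai \cite{CR} encoded each arc of a directed acyclic graph by a fixed number $b>1$. They found that both $LLSM$ and $EM$ may reverse an arc, that the reversal by $LLSM$ can be arbitrarily strong, and that the ranking by $EM$ may depend on $b$. Their last open question asks which weighting methods behave well in this respect.

Later work has supplied particular procedures. Faramondi, Oliva and Boz\'oki \cite{FOB} impose ordinal constraints explicitly. Csat\'o \cite{Csato24} proves that no arc is reversed if the lexicographically optimal completion of \cite{AC} is followed by $EM$ or $LLSM$, and asks for further such procedures. See \cite{CB} for a recent survey. Axiomatic characterizations such as \cite{Barzilai,Csato19} concern the geometric mean on complete matrices and do not involve order preservation. We know of no published result that derives the form of a weighting method from this property.

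This paper gives such a result. Section~\ref{Sec2} introduces four axioms shared by the $\varphi$-methods, Harker's method and $LMM$, and calls the methods satisfying them regular. Section~\ref{Sec3} shows that acyclic graphs can simulate arbitrary numerical comparisons, even cyclic ones, which yields an exact criterion for a regular method to preserve linear order at a given $b$. Section~\ref{Sec4} contains the main theorem: $LMM$ is the only regular method that does so for every $b$. Section~\ref{Sec5} computes the worst violation of any regular method that satisfies a stronger version of one axiom. Section~\ref{Sec6} deals directly with $EM$, which we do not claim to be regular, and Section~\ref{Sec7} lists some open problems.

\section{Linear order preservation and regular methods}\label{Sec2}

Throughout the paper, $b>1$ and $\beta=\log b$.

\begin{definition}
\emph{Acyclic ordinal matrix}: The acyclic ordinal matrix of \emph{intensity} $b$ associated with a weakly connected directed acyclic graph has $a_{ij}=b$ and $a_{ji}=1/b$ for each arc $i\to j$. Its other off-diagonal entries are missing.
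\end{definition}

\begin{definition}
\emph{Linear order preservation} ($LOP$) \cite{CR}: A method satisfies \emph{$LOP$ at $b$} if $w_i\ge w_j$ for each arc $i\to j$ of each acyclic ordinal matrix of intensity $b$. It satisfies $LOP$ if it does so at every $b>1$.
\end{definition}

None of the following four axioms refers to order or to the size of the errors.

\begin{definition}
\emph{Unit invariance}: If $\A$ is \emph{rescaled} by $\mathbf z\in\R^V$, that is, each $(i,j,\alpha)$ is replaced with $(i,j,\alpha+z_i-z_j)$, then the output becomes $F(\A)+\mathbf z$.
\end{definition}

For instance, if an alternative is judged twice as good as before in each of its comparisons, then its weight doubles.

\begin{definition}
\emph{Replication invariance}: Let $\pi:V'\to V$ be a map under which each element of $V$ has exactly $k\ge1$ preimages. The \emph{$k$-fold replica} $\A'$ consists of those $(u,v,\alpha)$ for which $(\pi(u),\pi(v),\alpha)$ is a comparison of $\A$. Then $F(\A')_u=F(\A)_{\pi(u)}$.
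\end{definition}

The case $k=1$ is \emph{anonymity}. Normalizing by $\sum_i y_i=0$, we see that it makes $F(\A)$ constant on the orbits of the automorphisms of $\A$.

\begin{definition}
\emph{Reinforcement}: Let $\A$ and $\B$ have the same alternatives and no compared pair in common, and let $\A\uplus\B$ contain the comparisons of both. If $F(\A)=F(\B)$, then $F(\A\uplus\B)=F(\A)$.
\end{definition}

Thus two surveys that lead to the same weights still do so when they are pooled. This is the analogue of Young's consistency condition in voting theory \cite{Young}. The device of summing permuted copies of the data, used repeatedly below, also comes from that literature.

\begin{definition}
\emph{Continuity}: For a fixed set of compared pairs, $F(\A)$ is a continuous function of the known entries.
\end{definition}

\begin{definition}
\emph{Regular method}: A weighting method is regular if it satisfies unit invariance, replication invariance, reinforcement and continuity.
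\end{definition}

A \emph{cut} is a set $\emptyset\ne S\subsetneq V$. A comparison \emph{across} $S$ is always written as $(i,j,\alpha)$ with $i\in S$ and $j\notin S$. The following description of $LMM$ is known (cf.\ \cite{SS}), and its short proof is included for completeness.

\begin{lemma}\label{LemCut}
$LMM$ gives a unique vector. It is the only vector such that, for every cut, the multiset $M$ of errors across the cut satisfies $\max M+\min M=0$.
\end{lemma}

\begin{proof}
A lexicographic minimizer exists by compactness. If $\max M+\min M\ne0$ for a cut $S$, then a small common change of the coordinates in $S$ reduces the largest absolute error across $S$ and leaves the errors outside $M$ unchanged. This is a lexicographic improvement, so every minimizer satisfies the condition.

Suppose that $\y$ and $\y'$ satisfy it and that $\y'-\y$ is not constant. Let $S$ be the set where $\y'-\y$ is maximal. Every error across $S$ is strictly smaller under $\y'$ than under $\y$, so $\max M+\min M$ cannot vanish for both.
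\end{proof}

\begin{proposition}\label{PropReg}
The $\varphi$-methods, Harker's method and $LMM$ are regular. $LMM$ satisfies $LOP$, even with strict inequalities.
\end{proposition}

\begin{proof}
Harker's vector is the unique one for which $\sum_j(e^{r_{ij}}-1)$, taken over the comparisons of $i$, is independent of $i$. These sums add up under pooling and are multiplied by $k$ under replication. The Perron vector of an irreducible matrix is continuous.

The $\varphi$-methods and $LMM$ have unique solutions. On a replica the solution is therefore constant on the copies of each alternative, and for such vectors every error is simply repeated $k^2$ times. This gives replication invariance. Reinforcement follows from the additivity of the objective function and from Lemma~\ref{LemCut}, respectively. The normalized solutions are locally bounded and are determined by closed conditions, so they are continuous. All these methods are described by the errors alone, which gives unit invariance.

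Finally, number the $n$ vertices of an acyclic graph so that $i\to j$ implies $i<j$. The vector $y_i=-2\beta i/n$ has absolute errors at most $(1-2/n)\beta$. Hence the same holds for $LMM$, and $y_i-y_j=\beta-r_{ij}>0$ on every arc.
\end{proof}

\section{Linear order preservation and acyclic lifts}\label{Sec3}

Let $F$ be a regular method. First we show that it extends to data with repeated comparisons, although the axioms concern matrices only. The construction is the voltage cover of graph theory \cite{GT}.

\begin{definition}
\emph{List}: A list on $V$ is a finite multiset of comparisons between distinct alternatives such that its graph is connected and some pair is compared at least twice.
\end{definition}

\begin{notation}
The union of multisets is denoted by $\uplus$, and $k\cdot X$ is the union of $k$ copies of $X$. For a multiset $M$ of numbers, $M+c$ is obtained by adding $c$ to each element.
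\end{notation}

\begin{definition}
\emph{Lift}: Order $V$ and write each comparison of a list $T$ as $e=(i,j,\alpha_e)$ with $i<j$. Take a prime $N\ge|V|$ and elements $g_e\in\Z_N$ that are distinct for comparisons of the same pair. The lift $T[g]$ is the matrix on $V\times\Z_N$ with the comparisons
\begin{equation}\label{EqLift}
\bigl((i,x),\,(j,x+g_e),\,\alpha_e\bigr),\qquad e\in T,\ x\in\Z_N.
\end{equation}
\end{definition}

Lifts exist for all large primes, and no pair occurs twice in \eqref{EqLift}. Two comparisons $e,f$ of the same pair join $(i,x)$ to $(i,x+g_e-g_f)$. As $N$ is prime, $\{i\}\times\Z_N$ lies in one component, so $T[g]$ is connected.

\begin{lemma}\label{LemExt}
For each list $T$, there is a vector $F(T)$ such that $F(T[g])_{(i,x)}=F(T)_i$ for every lift. This extension is anonymous, unit invariant and continuous. If $T,T'$ are lists on $V$ with $F(T)=F(T')$, then $F(T\uplus T')=F(T)$. Furthermore, $F(k\cdot\A)=F(\A)$ for every matrix $\A$ and $k\ge2$.
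\end{lemma}

\begin{proof}
Normalize all outputs to have zero sum. Let $N$ be a prime, and let $\B$ be a matrix whose graph has a proper vertex colouring $\kappa$ with colours in $\Z_N$. For arbitrary $h_e\in\Z_N$, define $\B[h]$ by \eqref{EqLift}. We claim that
\begin{equation}\label{EqCover}
F(\B[h])_{(u,x)}=F(\B)_u\quad\text{whenever $\B[h]$ is connected.}
\end{equation}
The shift $x\mapsto x+1$ is an automorphism, so $F(\B[h])_{(u,x)}=y_u$ for some $\y$. For $c\in\Z_N$, relabel $(u,x)$ as $(u,x+c\kappa(u))$. The resulting matrix $\B_c$ has the same output. For a comparison $e$ from $u$ to $v$, it has $h_e+c(\kappa(v)-\kappa(u))$ in place of $h_e$, and this expression takes each value of $\Z_N$ once as $c$ varies. Thus the matrices $\B_c$ partition the comparisons of the $N$-fold replica of $\B$. Reinforcement and replication invariance give $\y=F(\B)$.

Now take lifts $T[g]$ and $T[g']$ with different primes $N$ and $N'$. Define $\mathbf C$ on $V\times\Z_N\times\Z_{N'}$ by \eqref{EqLift}, using the pairs $(g_e,g'_e)$. It is connected because $(g_e-g_f,g'_e-g'_f)$ generates $\Z_N\times\Z_{N'}$ when $e\ne f$ compare the same pair. Both lifts are properly coloured by their first coordinate, so two applications of \eqref{EqCover} yield
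\[
F(T[g])_{(i,x)}=F(\mathbf C)_{(i,x,x')}=F(T[g'])_{(i,x')}.
\]
The common value depends only on $i$. Lifts with the same prime are compared through a lift with another prime. Hence $F(T)$ is well defined.

Anonymity, unit invariance and continuity are inherited from a fixed lift. A lift of $T\uplus T'$ is the union of a lift of $T$ and a lift of $T'$ with no pair in common, which gives reinforcement. Finally, the $N$-fold replica of $\A$ is a lift of $N\cdot\A$, so $F(\A)=F(N\cdot\A)=F(kN\cdot\A)=F(k\cdot\A)$.
\end{proof}

The key observation is that a suitable lift turns numerical comparisons into acyclic ordinal ones.

\begin{lemma}\label{LemOrd}
Let $T$ be a list with all values in $[-\beta,\beta]$. For all large primes $N$, there are lists $T_N$ on the same multigraph, converging to $T$, with the following property. Some lift of $T_N$, rescaled by
\[
z_{(i,x)}=-2\beta x/N,\qquad x=0,1,\dots,N-1,
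\]
is an acyclic ordinal matrix of intensity $b$, in which each comparison of $T_N$ has a copy of value $\beta$ and a copy of value $-\beta$.
\end{lemma}

\begin{proof}
Choose distinct integers $g_e\in\{1,\dots,N-1\}$ with $g_e=N(\beta-\alpha_e)/(2\beta)+O(1)$. Let $T_N$ have the values $\beta(1-2g_e/N)$. Then $T_N\to T$.

A copy of $e$ in $T_N[g]$ joins $(i,x)$ to $(j,x')$, where, as integers, $x'=x+g_e$ or $x'=x+g_e-N$. Its rescaled value is
\[
\beta\Bigl(1-\frac{2g_e}{N}\Bigr)+\frac{2\beta(x'-x)}{N}=
\begin{cases}\beta&\text{if }x'=x+g_e,\\-\beta&\text{if }x'=x+g_e-N.\end{cases}
\]
In both cases, the alternative with the smaller second coordinate is preferred, so there is no directed cycle. The first case occurs for $x=0$ and the second for $x=N-1$.
\end{proof}

\begin{example}
Compare two alternatives four times, with values $9\beta/11$, $7\beta/11$, $5\beta/11$ and $-9\beta/11$. Here $N=11$ and $g=(1,2,3,10)$. $LLSM$ takes the mean, $y_1-y_2=3\beta/11$, so the last error is $-12\beta/11$. In the resulting acyclic graph on $22$ vertices, $LLSM$ reverses all ten arcs $(2,x-1)\to(1,x)$.
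\end{example}

\begin{notation}
The \emph{worst violation} $\Vio_F(b)$ is the supremum of $w_j/w_i$ over all arcs $i\to j$ of all acyclic ordinal matrices of intensity $b$. The \emph{worst error} $\Err_F(\beta)$ is the supremum of $\varepsilon_F(\A)$ over all matrices with $\varepsilon^*(\A)\le\beta$. Both may be infinite.
\end{notation}

\begin{theorem}\label{ThErr}
For every regular method $F$ and every $b>1$,
\[
\log\Vio_F(b)=\Err_F(\beta)-\beta.
\]
Moreover, $\varepsilon_F(T)\le\Err_F(\beta)$ for every list $T$ with $\varepsilon^*(T)\le\beta$. In particular, $F$ satisfies $LOP$ at $b$ if and only if $\varepsilon^*(\A)\le\beta$ implies $\varepsilon_F(\A)\le\beta$ for all matrices $\A$.
\end{theorem}

\begin{proof}
An acyclic ordinal matrix of intensity $b$ has $\varepsilon^*\le\beta$, and $y_j-y_i=r_{ij}-\beta$ on each of its arcs. Hence $\beta+\log\Vio_F(b)\le\Err_F(\beta)$.

Conversely, let $T$ be a list with $\varepsilon^*(T)\le\beta$. Rescaling does not change the errors of $F$, so we may assume that all values lie in $[-\beta,\beta]$. Apply Lemma~\ref{LemOrd}, and let $r_e$ be the error of a comparison $e$ under $F(T_N)$. By Lemma~\ref{LemExt} and unit invariance, each copy of $e$ in the acyclic ordinal matrix has error $r_e$. A copy of value $\beta$ shows that $r_e-\beta\le\log\Vio_F(b)$. A copy of value $-\beta$, read backwards, shows that $-r_e-\beta\le\log\Vio_F(b)$. Letting $N\to\infty$, we get $\varepsilon_F(T)\le\beta+\log\Vio_F(b)$. The choice $T=2\cdot\A$ completes the proof.
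\end{proof}

So a regular method preserves acyclic preferences of intensity $b$ exactly if it fits \emph{any} matrix within a factor of $b$ whenever this is possible. More generally, acyclic graphs carry all information about a regular method.

\begin{corollary}
Two regular methods that give the same ranking on every acyclic ordinal matrix give the same weights on every matrix.
\end{corollary}

\begin{proof}
Suppose that they give values $d<d'$ to $y_i-y_j$ on $T=2\cdot\A$. Take $\beta$ larger than $|d|$, $|d'|$ and all absolute values in $T$. The corresponding differences $d_N,d'_N$ on $T_N$ converge to $d,d'$. For large $N$, there are $x,x'\in\{0,\dots,N-1\}$ with $d_N<2\beta(x-x')/N<d'_N$. The two methods rank $(i,x)$ and $(j,x')$ oppositely in the matrix of Lemma~\ref{LemOrd}.
\end{proof}

\begin{corollary}\label{CorNoExt}
A regular method that agrees with $LLSM$, or with $EM$, on complete $4\times4$ matrices violates $LOP$ at every $b>1$.
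\end{corollary}

\begin{proof}
Consider
\begin{equation}\label{EqFour}
\A=\begin{pmatrix}1&b&1/b&b\\1/b&1&b&1\\b&1/b&1&1\\1/b&1&1&1\end{pmatrix}.
\end{equation}
Clearly, $\varepsilon^*(\A)\le\beta$. Since $r_{12}+r_{23}+r_{31}=3\beta$, $LOP$ at $b$ and Theorem~\ref{ThErr} would force $w_1=w_2=w_3$. But the first two rows have different products, which excludes $LLSM$. They also have different scalar products with any such $\mathbf w$, which excludes $EM$.
\end{proof}

Consequently, Harker's method violates $LOP$ at every intensity, and the two order preserving procedures of \cite{Csato24} are not regular.

\section{Linear order preservation and the Lexicographic Minimax Method}\label{Sec4}

Theorem~\ref{ThErr} controls only the largest error, which usually leaves most weights undetermined. We show that the axioms remove this freedom.

\begin{notation}
Fix a regular method $F$ and a cut $S$. Call a list $T$ \emph{flat} if $F(T)$ is constant. The \emph{type} of $T$ is the triple $(P,Q,M)$, where $P$ and $Q$ are the multisets of the absolute values of its comparisons inside $S$ and inside $V\setminus S$, and $M$ is the multiset of the values across $S$. Only triples with $|M|\ge2$ are considered.

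The union of the images of $T$ under all permutations of $V$ preserving $S$ depends only on the type. Denote this list by $\langle P,Q,M\rangle$, and call a triple flat if this list is flat.
\end{notation}

By anonymity, $F(\langle P,Q,M\rangle)$ is constant on $S$ and on $V\setminus S$. Therefore Lemma~\ref{LemExt} implies the following.
\begin{itemize}
\item[(a)] The type of a flat list is flat, and so is the componentwise union of flat triples.
\item[(b)] For every $(P,Q,M)$, there is exactly one $c$ such that $(P,Q,M-c)$ is flat. It depends continuously on the elements of $P$, $Q$ and $M$.
\end{itemize}

\begin{theorem}\label{ThMain}
A regular weighting method satisfies $LOP$ if and only if it is $LMM$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{PropReg}. Let $F$ be regular and satisfy $LOP$. By Theorem~\ref{ThErr}, $\varepsilon_F(T)=\varepsilon^*(T)$ for every list. It follows that
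\begin{itemize}
\item[(c)] $(Z,Z',M)$ is flat if $Z$ and $Z'$ contain only zeros and $\max M=-\min M$.
\end{itemize}
Indeed, a difference $c$ between the two sides of the cut makes the largest absolute error $\max M+|c|$.

Suppose that $F(\A)\ne LMM(\A)$. After rescaling, $F(\A)=\mathbf0$, so errors and values coincide. By Lemma~\ref{LemCut}, there is a cut $S$ across which the largest and the smallest value have a nonzero sum. Replacing $S$ with its complement if necessary, this sum is positive. Passing to the $2$-fold replica, we may assume that $p=|S|$ and $q=|V\setminus S|$ are even. The type of the flat list $pq\cdot\A$ has the form
\[
(P,Q,M)=(p\cdot P_0,\ q\cdot Q_0,\ M),\qquad m:=\max M>-\min M.
\]
In particular, $m>0$. We construct two flat triples that contradict (b).

\emph{Step 1: the values inside the two sides can be offset by small values across the cut.}
Call a triple \emph{almost flat} if it becomes flat after some zeros are added to its first two components. Unions of almost flat triples are almost flat.

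Fix perfect matchings of $S$ and of $V\setminus S$. For $t,t'\ge0$, define a list $T(t,t')$ as follows. Every pair of alternatives is compared with value $0$. In addition, each matched pair in $S$ is compared with the values $t$ and $-t$, and each matched pair outside $S$ with $t'$ and $-t'$. Applying (b) to its type, we get a continuous function $\delta$ such that
\begin{equation}\label{EqDelta}
\bigl(p\cdot\{t\},\ q\cdot\{t'\},\ pq\cdot\{\delta(t,t')\}\bigr)\quad\text{is almost flat.}
\end{equation}
The automorphisms of $T(t,t)$ act transitively on $V$, so this list is flat and $\delta(t,t)=0$.

For each $t\in P_0$, uniform continuity on $[0,t]^2$ provides $0=t_0\le t_1\le\dots\le t_k=t$, $k\ge1$, with $|\delta(t_\ell,t_{\ell-1})|\le m/4$ for all $\ell$. The union of the triples \eqref{EqDelta} for the pairs $(t_\ell,t_{\ell-1})$ shows that
\[
\bigl(p\cdot\{t\}\uplus p\cdot J_t,\ q\cdot J_t,\ D_t\bigr)
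\]
is almost flat, where $J_t=\{t_1,\dots,t_{k-1}\}$ and $D_t$ lies in $[-m/4,m/4]$. Treat each $t\in Q_0$ in the same way, using the pairs $(t_{\ell-1},t_\ell)$. Take the union of all these triples and of \eqref{EqDelta} for $t=t'=0$. We obtain multisets $J$ and $D$, with $D$ in $[-m/4,m/4]$, such that
\begin{equation}\label{EqOne}
(P\uplus p\cdot J,\ Q\uplus q\cdot J,\ D)\quad\text{is almost flat.}
\end{equation}
On the other hand, add the triples \eqref{EqDelta} with $t=t'\in J$ to the flat triple $(P,Q,M)$. Then
\begin{equation}\label{EqTwo}
(P\uplus p\cdot J,\ Q\uplus q\cdot J,\ M')\quad\text{is almost flat,}
\end{equation}
where $M'$ consists of $M$ and some zeros. Still $\max M'=m>-\min M'$.

\emph{Step 2: the contradiction.}
Choose $s$ with $\max\{-\min M',\,m/2\}\le s<m$, and let $c=(m-s)/2$, so $0<c\le m/4$. Put
\[
X=\bigl(M'\uplus\{s,-s\}\bigr)-c,\qquad Y=\{s,-s\}\uplus(D+c).
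\]
The extreme elements of $X$ are $\pm(m+s)/2$, and those of $Y$ are $\pm s$.

Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be the zeros that make \eqref{EqOne} and \eqref{EqTwo} flat. By (c), the triples $(Z_2,Z_2',X)$ and $(Z_1,Z_1',Y)$ are flat. Add the former to the flat version of \eqref{EqOne}, and the latter to that of \eqref{EqTwo}. The two resulting flat triples agree in their first two components, while their third components satisfy
\[
D\uplus X=(M'\uplus Y)-c.
\]
Since $c\ne0$, this contradicts (b).
\end{proof}

If the ranking of a method on each directed acyclic graph is independent of $b$, then $LOP$ at one intensity implies $LOP$. Thus the two properties examined in \cite{CR}, order preservation at a given intensity and independence of the intensity, also characterize $LMM$ among the regular methods.

\begin{remark}\label{RemInd}
None of the four axioms can be omitted from Theorem~\ref{ThMain}. Each method below satisfies $LOP$ and the other three axioms, but differs from $LMM$.
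\begin{itemize}
\item \emph{Unit invariance}: Give the same weight to every alternative.
\item \emph{Replication invariance}: For $n$ alternatives, use $\varphi(r)=|r|^{n^2}$. On an acyclic ordinal matrix, all absolute errors are at most $n^{2/n^2}(1-2/n)\beta<\beta$. On \eqref{EqFour}, the first order conditions exclude $w_1=w_2=w_3$.
\item \emph{Reinforcement}: Minimize $\sum r_{ij}^2$ among the vectors attaining $\varepsilon^*$. This is continuous because a nonempty polyhedron with a fixed coefficient matrix depends continuously, in the Hausdorff distance, on the right-hand side \cite{Hoffman}. On \eqref{EqFour}, it gives $y_1-y_4=\beta/3$ instead of $\beta/2$.
\item \emph{Continuity}: Take a $\mathbb Q$-linear bijection $\theta$ of $\R$ with $\theta(1)=1$ and $\theta(\sqrt2)=-\sqrt2$. Apply $\theta$ to the values, then $LMM$, then $\theta^{-1}$ to each coordinate. This agrees with $LMM$ on acyclic ordinal matrices, since $LMM$ commutes with multiplying all values by a real number and has rational output on rational values. Now put the value $10$ on the cycle $1,2,3$ and the values $0,1,\sqrt2$ on the pairs $(1,4),(2,4),(3,4)$. The method gives $y_1-y_4=(1+\sqrt2)/2$ instead of $\sqrt2/2$.
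\end{itemize}
\end{remark}

\section{Linear order preservation and the size of violations}\label{Sec5}

One might hope for a method whose violations are at least mild. In this section, we allow the pooling of surveys on different sets of alternatives.

\begin{definition}
\emph{Strong reinforcement}: Let $\A$ and $\B$ be matrices on intersecting sets $V$ and $V'$ with no compared pair in common. If $\y\in\R^{V\cup V'}$ restricts to $F(\A)$ on $V$ and to $F(\B)$ on $V'$, then $F(\A\uplus\B)=\y$.
\end{definition}

The arguments of Proposition~\ref{PropReg} show that the $\varphi$-methods and $LMM$ have this property. It passes to lists as in Lemma~\ref{LemExt}.

Let $F$ be regular. For a multiset or vector $M$ of at least two numbers, let $\mu(M)$ be the value of $y_1-y_2$ on the list that compares two alternatives with the values $M$. Then $\mu$ is continuous and odd, $\mu(M+c)=\mu(M)+c$, and $\mu(M)=\mu(M')$ implies $\mu(M\uplus M')=\mu(M)$. In particular, $\mu$ vanishes on multisets symmetric about $0$. Monotonicity has not been assumed, but it follows.

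\begin{lemma}\label{LemMon}
$\mu(\mathbf x+\mathbf d)\ge\mu(\mathbf x)+\min_i d_i$ for all $\mathbf x,\mathbf d\in\R^k$, $k\ge2$. Furthermore, $\mu(M)\le0$ and $\mu(M')\le0$ imply $\mu(M\uplus M')\le0$.
\end{lemma}

\begin{proof}
By translation and continuity, it suffices to prove $\mu(\mathbf x+\mathbf d)>0$ when $\mu(\mathbf x)=0$ and $d_i=(2k_i+1)c$ with $c>0$ and integers $k_i\ge0$. Consider the symmetric multisets
\[
J=\{\pm(x_i+2\ell c)\},\qquad J'=\{\pm(x_i+(2\ell-1)c)\},\qquad 1\le i\le k,\ 1\le\ell\le k_i.
\]
We have $(\mathbf x\uplus J)+c=(\mathbf x+\mathbf d)\uplus J'$. The value of $\mu$ on the left-hand side is $c$, hence $\mu(\mathbf x+\mathbf d)\ne0$.

The zero set of $\mu$ is connected, being the image of $\mathbf x\mapsto\mathbf x-\mu(\mathbf x)\one$. So the sign of $\mu(\mathbf x+\mathbf d)$ is constant on it. Apply this fact in dimension $2k$ to $(\mathbf d,\mathbf d)$. For every $\mathbf u\in\R^k$, the number $\mu(\mathbf x+\mathbf d)=\mu(\mathbf x+\mathbf d,\mathbf x+\mathbf d)$ has the same sign as $\mu(\mathbf u+\mathbf d,-\mathbf u+\mathbf d)$. Let $\bar d$ be the mean of $\mathbf d$, and choose $\mathbf u$ with
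\[
u_{i+1}=u_i+d_i+d_{i+1}-2\bar d\qquad(\text{indices modulo }k),
\]
which is possible because the increments add up to zero. Then $(u_i+d_i)+(-u_{i+1}+d_{i+1})=2\bar d$. The multiset $(\mathbf u+\mathbf d,-\mathbf u+\mathbf d)$ is therefore symmetric about $\bar d$, and $\mu$ takes the value $\bar d>0$ on it.

For the last claim, $M\uplus M'$ is coordinatewise at most $(M-\mu(M))\uplus(M'-\mu(M'))$, on which $\mu$ vanishes.
\end{proof}

\begin{theorem}\label{ThSize}
Let $F$ be a regular method satisfying strong reinforcement, and let $b>1$. If $F$ satisfies $LOP$ at some intensity not smaller than $b$, then there is a smallest such intensity $b^*$, and
\[
\Vio_F(b)=b^*/b.
\]
Otherwise, $\Vio_F(b)=\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: if $M$ is the multiset of errors of $F(T)$ across a cut and $|M|\ge2$, then $\mu(M)=0$.}
After rescaling, $T$ is flat, and so is its type $(P,Q,M)$. In $\langle P,Q,M-\mu(M)\rangle$, each compared pair carries either a multiple of $M-\mu(M)$ or a symmetric multiset. Hence this list is a connected union of flat lists on two alternatives. It is flat by strong reinforcement, and (b) gives $\mu(M)=0$.

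For $t,s>0$, write $t\preceq s$ if $\mu(\{t\}\uplus K\cdot\{-s\})\le0$ for some $K\ge1$. For $\gamma>0$, let
\[
\omega(\gamma)=\sup\{t:\ t\preceq s\text{ for some }0<s<\gamma\}.
\]
Since $s\preceq s$, we have $\omega(\gamma)\ge\gamma$.

\emph{Step 2: $\Err_F(\gamma)\le\omega(\gamma)$.}
Let $T=2\cdot\A$, and let $\y^*$ have absolute errors at most $\gamma$. Suppose that a comparison from $i$ to $j$ has error $t>\gamma$ under $F(T)$. Then $\mathbf x=\y^*-F(T)$ satisfies $x_i>x_j$. Each error of $F(T)$ across the cut $\{v:x_v\ge x_i\}$ exceeds the corresponding error of $\y^*$, so it is greater than $-\gamma$. The multiset of these errors is thus coordinatewise at least $\{t\}\uplus K\cdot\{-s\}$ for some $K\ge1$ and $0<s<\gamma$. Step~1 and Lemma~\ref{LemMon} give $t\preceq s$.

\emph{Step 3: $\Err_F(\gamma)\ge\omega(\gamma)$.}
Let $t\preceq s<\gamma$, witnessed by $K$. Choose $L\ge3$ with $L\gamma-t>(L-1)s$. Take the list consisting of $2K$ copies of $(i,i+1,\gamma)$ for each $i=1,\dots,L-1$ and two copies of $(L,1,\gamma)$. It has $\varepsilon^*\le\gamma$, and the errors $\rho_1,\dots,\rho_L$ of $F$ around the cycle add up to $L\gamma$.

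If $\rho_L<t$, then $\rho_i>s$ for some $i<L$. The errors across the cut $\{i+1,\dots,L\}$ form two copies of $\{\rho_L\}\uplus K\cdot\{-\rho_i\}$. By Lemma~\ref{LemMon}, $\mu$ is negative on them, contrary to Step~1. Hence $t\le\rho_L\le\Err_F(\gamma)$ by Theorem~\ref{ThErr}.

\emph{Step 4: if $\omega(\beta)$ is finite, then $\omega(\omega(\beta))=\omega(\beta)$.}
Let $t\preceq s<\omega(\beta)$, witnessed by $K$. There are $s'>s$ and $u<\beta$ with $s'\preceq u$, witnessed by $K'$. Take $0<t'<t$ and $u<u'<\beta$, and suppose that $t'\preceq u'$ fails. Then $\mu$ is nonpositive on each of
\[
\{t\}\uplus K\cdot\{-s\},\qquad K\cdot\{s'\}\uplus KK'\cdot\{-u\},\qquad\{-t'\}\uplus KK'\cdot\{u'\},
\]
and hence on their union. However, the union splits into pairs $(t,-t')$, $(s',-s)$ and $(u',-u)$, each with a positive sum. It therefore exceeds a symmetric multiset in every coordinate, and $\mu$ is positive on it by Lemma~\ref{LemMon}. This contradiction shows that $t'\le\omega(\beta)$ for all $t'<t$, so $t\le\omega(\beta)$.

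To conclude, $\Vio_F(b)=e^{\omega(\beta)}/b$ by Theorem~\ref{ThErr} and Steps 2 and 3. If $\omega(\beta)$ is finite, then $F$ satisfies $LOP$ at $e^{\omega(\beta)}$ by Step~4 and Theorem~\ref{ThErr}. If $F$ satisfies $LOP$ at $e^\gamma\ge b$, then $\omega(\beta)\le\omega(\gamma)\le\gamma$. Thus $e^{\omega(\beta)}=b^*$ in the first case of the theorem, and $\omega(\beta)=\infty$ in the second.
\end{proof}

\begin{corollary}
Let $F$ be a regular method satisfying strong reinforcement whose ranking on each directed acyclic graph is independent of $b$. Then either $F$ is $LMM$, or $\Vio_F(b)=\infty$ for every $b>1$.
\end{corollary}

\begin{proof}
$LOP$ holds at all intensities or at none. Apply Theorem~\ref{ThMain} or Theorem~\ref{ThSize}.
\end{proof}

\begin{remark}
For a $\varphi$-method, $t\preceq s$ holds for all $t,s>0$, because the one-sided derivatives of $\varphi$ are positive and finite on $(0,\infty)$. Hence every $\varphi$-method has unbounded violations at every intensity. For $LLSM$, this phenomenon was found in \cite{CR}.
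\end{remark}

\begin{example}
The first case of Theorem~\ref{ThSize} is not limited to $LMM$. Fix $\gamma>0$, minimize $\sum\max\{|r_{ij}|-\gamma,0\}^2$, and break ties by minimizing $\sum r_{ij}^2$. The first stage projects the vector of values onto a fixed polyhedron, so continuity follows from \cite{Hoffman} as in Remark~\ref{RemInd}. The other axioms, including strong reinforcement, hold as for the $\varphi$-methods. By Theorem~\ref{ThErr}, this method satisfies $LOP$ at $e^\gamma$. It agrees with $LLSM$ whenever $\varepsilon_{LLSM}(\A)\le\gamma$.
\end{example}

\section{Linear order preservation and the Eigenvector Method}\label{Sec6}

Dependence of the eigenvector ranking on the intensity was observed in \cite{GLD} for complete matrices and in \cite{CR} for acyclic graphs. Tran \cite{Tran} shows that different methods may give arbitrarily different rankings of complete numerical data. We prove that $EM$ can produce any dependence on a compact range of intensities, using acyclic ordinal data alone.

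\begin{theorem}\label{ThEM}
Let $D$ be a directed acyclic graph on $m\ge2$ vertices. Let $1<b_0<b_1$, let $\mathbf f:[b_0,b_1]\to\R^m$ be continuous, and let $\eta>0$. There is a weakly connected directed acyclic graph, containing $D$ as an induced subgraph, whose $EM$ weights at intensity $b$ satisfy
\[
\left|\log\frac{w_i(b)}{w_j(b)}-\bigl(f_i(b)-f_j(b)\bigr)\right|<\eta
\]
for all vertices $i,j$ of $D$ and all $b\in[b_0,b_1]$.
\end{theorem}

\begin{proof}
All estimates below are uniform in $b\in[b_0,b_1]$. For a weakly connected acyclic graph $G$, let $\Phi_G(\y)=\sum2(\cosh r_{ij}-1)$, summed over the arcs. Denote its minimizer by $\y^G$ and its minimum by $\Phi_G^*$. Put $\mathbf x=\y-\y^G$. Since $\cosh''\ge1$, the Cauchy--Schwarz inequality along a path gives
\begin{equation}\label{EqConvex}
\Phi_G(\y)-\Phi_G^*\ \ge\ \sum_{i\to j}(x_i-x_j)^2\ \ge\ \frac{(x_u-x_v)^2}{|V(G)|}\qquad\text{for all vertices }u,v.
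\end{equation}

\emph{Step 1: it suffices to prove the theorem with $\y^G$ in place of $EM$.}
Enlarge $G$ to $n$ vertices by adding leaves, each receiving one arc from a fixed vertex. Extend $\y^G$ so that the new errors vanish, and fill in the missing entries by the resulting weight ratios. This completion is diagonally similar to $\one\one^\top+\mathbf E$, where $\mathbf E$ has the entries $e^{r_{ij}}-1$ on the compared pairs of $G$ and zeros elsewhere. Note that $\one^\top\mathbf E\one=\Phi_G^*$. The vector $\mathbf v=\one+\mathbf E\one/n+\mathbf E^2\one/n^2$ has coordinates $1+O(1/n)$ and satisfies, coordinatewise,
\[
(\one\one^\top+\mathbf E)\mathbf v=(n+\Phi_G^*/n)\mathbf v+O(n^{-2}).
\]
By the Collatz--Wielandt bound, the Perron eigenvalue of this completion is at most $n+\Phi_G^*/n+O(n^{-2})$. The same then holds for the Perron eigenvalue $\lambda$ of the optimal completion $[c_{ij}]$. Its Perron vector $\mathbf w$ satisfies
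\[
n\lambda=\sum_{i,j}c_{ij}w_j/w_i\ge n^2+\Phi_G(\log\mathbf w).
\]
Thus $\Phi_G(\log\mathbf w)\le\Phi_G^*+O(1/n)$. By \eqref{EqConvex}, $\log(w_i/w_j)\to y_i^G-y_j^G$ on $G$.

\emph{Step 2: attaching gadgets.}
A \emph{gadget} is a weakly connected acyclic graph $G$ with two distinct marked vertices $o$ and $t$. Its \emph{output} is the continuous function $b\mapsto y_t^G-y_o^G$.

Let $H$ be an acyclic graph with a vertex $o$, and let $U$ be a set of other vertices such that each component of $H$ meets $U\cup\{o\}$. For each $u\in U$, take $K$ copies of a gadget with output $g_u$. In each copy, identify its vertex $o$ with that of $H$, and add a new vertex $s$ with the arcs $t\to s\leftarrow u$. The resulting graph $H_K$ is weakly connected and contains $H$ as an induced subgraph. It is acyclic because the vertices $s$ are sinks, and without them the pieces meet only in $o$.

A copy together with its two new arcs is a gadget with marks $o,u$ and output $g_u$. There is a vector that minimizes the contributions of all these gadgets to $\Phi_{H_K}$ simultaneously, while the arcs of $H$ contribute a quantity bounded independently of $K$. At the minimizer of $\Phi_{H_K}$, the total excess of the gadgets over their minima is therefore bounded. Applying \eqref{EqConvex} to each copy, we obtain
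\begin{equation}\label{EqAttach}
y_u^{H_K}-y_o^{H_K}=g_u+O(K^{-1/2}),\qquad u\in U.
\end{equation}

\emph{Step 3: the outputs are dense in $C[b_0,b_1]$.}
Let $\mathcal G$ be their uniform closure. Exchanging the marks negates an output, and joining two gadgets in series adds their outputs. To divide an output $g$ by an integer $L\ge2$, apply Step~2 to the path
\[
o=v_0\to s_1\leftarrow v_1\to s_2\leftarrow\dots\to s_L\leftarrow v_L
\]
with $U=\{v_L\}$. The first order conditions at the inner vertices make all errors along the path equal. So the differences $y_{v_\ell}-y_{v_{\ell-1}}$ are equal, and the output with marks $o,v_1$ tends to $g/L$ by \eqref{EqAttach}. Hence $\mathcal G$ is a real vector space.

Now join $t$ to $o$ by $p$ paths $t\to\cdot\to o$ and $q$ paths $t\to\cdot\leftarrow o$. The two errors along each path are equal, so the output $g$ solves $p\sinh(\beta-g/2)=q\sinh(g/2)$. For $\tau=p/q<1/b_1$, this gives
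\[
g=\log\frac{1+\tau b}{1+\tau/b}=\sum_{k\ge1}\frac{(-1)^{k+1}\tau^k}{k}\bigl(b^k-b^{-k}\bigr).
\]
Subtract the first $k-1$ terms, divide by $\tau^k$, and let $\tau\to0$. By induction, $b^k-b^{-k}\in\mathcal G$ for every $k$. These functions span the products of $b-1/b$ with the polynomials in $b+1/b$, which are dense by the Weierstrass theorem.

Finally, apply Step~2 to $H=D$, where $o$ is any vertex, $U$ contains all the others, and $g_u$ is close to $f_u-f_o$. Then apply Step~1.
\end{proof}

For instance, prescribe eight arbitrary strict rankings of the vertices of $D$. There is a single acyclic extension of $D$ on which $EM$ gives these rankings at the intensities $b=2,3,\dots,9$ of Saaty's scale.

\section{Conclusion}\label{Sec7}

Linear order preservation constrains only the signs of some weight differences on a narrow class of matrices. Nevertheless, for a regular method it determines every weight on every matrix. A decision maker who requires it at all intensities must use the Lexicographic Minimax Method or give up one of the four axioms. Even at a single intensity, it cannot be achieved by a regular extension of the geometric mean or of Saaty's eigenvector.

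The proofs use matrices of unbounded size. Three questions remain:
\begin{enumerate}
\item What is the smallest number of alternatives at which a given regular method exhibits a violation of a given size?
\item Does Theorem~\ref{ThSize} hold without strong reinforcement?
\item For which individual acyclic graphs is the ranking by $EM$ independent of $b$? This question of \cite{CR} is not settled by Theorem~\ref{ThEM}, which shows that no induced subgraph can guarantee such independence.
\end{enumerate}

\end{document}
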